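# Orthogonal series identification of Hammerstein systems under a sharp concentration condition on the output

Claude

*Autonomous unpublished manuscript*

The non-linear characteristic of a discrete-time Hammerstein system with an i.i.d. input is recovered, up to the unavoidable scale factor and additive constant. The noise need not be stationary or have any moments, and it may depend on earlier inputs. Let $Q_n$ be the largest fraction of the first $n$ outputs that share an integer part. Two orthogonal series algorithms are shown to converge almost surely, at almost every input value, on the event $\sum Q_n^2=\infty$. The trigonometric algorithm needs a bounded characteristic and an input density in $L_p[-\pi,\pi]$, $p>1$. The Haar algorithm admits every input distribution and every square integrable characteristic, or every Borel characteristic if the output is strictly stationary. The condition is sharp in the worst case: no non-increasing, square summable lower bound on $Q_n$ guarantees identification by any method. If the density and the characteristic are periodic with $q$ square integrable derivatives, the error after $\sum_{t\le n}Q_t^2$ has reached $z$ is $O(z^{-q/(2q+1)})$ in probability. This exponent is the best possible.

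## 1. Introduction

A Hammerstein system passes its input through a static characteristic $m$ and then through a linear filter, whose output is measured with noise. We ask how little has to be assumed about the noise and the dynamics if $m$ is to be recovered non-parametrically.

Greblicki (1989) estimated $m$ by a quotient of two trigonometric series. His main theorem gives convergence in probability at almost every point where the input density is positive. It assumes a bounded odd characteristic, an even input density in $L_p$, $p>1$, a stable state equation, and stationary zero-mean noise of finite variance, independent of the input. With $q$ derivatives he obtained the rate $n^{-(2q-1)/4q}$.

Kernel estimates are known to converge for any input distribution (Greblicki and Pawlak 1989, Krzyżak 1990). Other expansions and their rates have been studied (Pawlak 1991, Pawlak and Hasiewicz 1998), and so has almost sure convergence (Chen 2004); see also Greblicki and Pawlak (2008). To our knowledge, this theory relies throughout on moment conditions on the noise. Local M-estimates of regression can do without moments, but have been analysed for independent or stationary mixing data (Härdle 1984, Boente and Fraiman 1989).

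The closest results for irregular noise concern parametric linear regression. Goldenshluger and Polyak (1993) and Granichin (2002) showed that centred random inputs overcome noise that is biased, correlated or non-random. For Gaussian regressors and a fixed noise vector with a fraction $\alpha$ of bounded entries, d'Orsi, Novikov and Steurer (2021) proved that the Huber estimate of $d$ parameters is consistent when $n\alpha^2/d\to\infty$.

In this paper, the assumptions of moments, stationarity and stability are replaced by one condition on the observed output, $\sum Q_n^2=\infty$. Each input must still be independent of the earlier inputs and of the disturbance up to that time. Under this condition we prove almost sure convergence for bounded $m$ and an $L_p$ density (Theorem 1), and for any input distribution and square integrable $m$ (Theorem 3). For strictly stationary outputs, Theorem 3 needs no integrability of $m$. Theorem 2 gives a rate in the smooth periodic case. Theorems 4 and 5 show that the condition and the exponent of the rate cannot be improved in the worst case.

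For bounded $m$ and a stable filter, the condition admits noise growing like $\sqrt{n\log n}$. It also admits noise in which, for each $n$, only about $\sqrt{n/\log n}$ of the first $n$ values are bounded, a case where $n\alpha^2\to0$. The algorithms need not be told which case occurs.

Several ingredients are borrowed. Bounded scores go back to Huber (1964), and estimating a shift by aligning two samples to Hodges and Lehmann (1963). The exponential weights and their potential come from on-line learning (Littlestone and Warmuth 1994). The use of the Carleson–Hunt theorem and the Fejér kernel follows Greblicki (1989). The new element is a sequence of scores, each computed from past outputs, whose accumulated slope is at least of order $\sum_{t\le n}Q_t^2$ while their accumulated variance is at most of that order, for every output sequence.

## 2. The identified system

The input $\{U_t\}$ is an i.i.d. sequence with unknown distribution $\mu$, and the output is

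$$Y_t=\sum_{i=0}^{\infty}\lambda_i m(U_{t-i})+Z_t,\qquad t=1,2,\dots \tag{1}$$

Here $m$ is a Borel function and the series converges almost surely. The system of Greblicki (1989) is the case $\lambda_i=c^TA^ib$, with the output index moved by one step. As in that paper, we take the leading coefficient to be non-zero and fix the scale of $m$ by $\lambda_0=1$.

Write $Y_t=m(U_t)+\xi_t$, so that the disturbance $\xi_t$ contains both the noise and the effect of earlier inputs. Our convergence theorems use only the following property of the system:

$$U_t\text{ has distribution }\mu\text{ and is independent of }\mathcal F_{t-1}=\sigma(U_1,\dots,U_{t-1},\xi_1,\dots,\xi_t). \tag{2}$$

It holds in (1) for every noise process independent of the input. It also holds when $Z_t$ is a function of such a process and of the inputs before time $t$.

The pairs $(m,\xi_t)$ and $(m+c,\xi_t-c)$ produce the same data. The quantities to be recovered are therefore the differences $m(u)-m(v)$.

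For an integer $x$, let $K_n(x)$ be the number of $t\le n$ with $\lfloor Y_t\rfloor=x$. Define

$$Q_n=\frac1n\max_x K_n(x),\qquad I_n=\sum_{t=1}^nQ_t^2,\qquad \Omega_\infty=\{I_n\to\infty\}. \tag{3}$$

Thus $Q_n$ is an empirical version of Lévy's concentration function. The sum $I_n$ will play the part of the sample size. Constants denoted by $C$ may change from line to line.

## 3. The trigonometric series algorithm

We first construct the scores. With $K_0\equiv0$, put

$$W_t=1+\sum_x\left(2^{K_t(x)}-1\right),\qquad w_t=\frac{\log_2W_{t-1}}{t},\qquad \rho_t(x)=\frac{2^{K_{t-1}(x)}-1}{W_{t-1}}, \tag{4}$$

and

$$\psi_t(y)=w_t\sum_x\rho_t(x)\arctan(y-x),\qquad V_n=\sum_{t=1}^nw_t^2. \tag{5}$$

The function $\psi_t$ depends only on $Y_1,\dots,Y_{t-1}$, and it is steep where these outputs have accumulated. Since $\sum_x\rho_t(x)\le1$, we have $|\psi_t|\le\pi w_t/2$ and $0\le\psi_t'\le w_t$. Lemma A.1 in the Appendix shows that, for every output sequence,

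$$\left|\sqrt{V_n}-\sqrt{I_n}\right|\le C,\qquad\text{and}\qquad\sum_{t=1}^n\psi_t'(Y_t)\ge\frac{V_n}{16}\quad\text{if }V_n\ge100. \tag{6}$$

In particular, $\Omega_\infty=\{V_n\to\infty\}$.

The number of terms in the series is governed by $V_n$. We say that time $n$ belongs to stage $j\ge0$ if $2^j\le V_n<2^{j+1}$. In stage $j$ we use $N=N_j$, where the non-random positive integers $N_j$ satisfy

$$N_j\to\infty,\qquad\sum_jN_j2^{-j}<\infty. \tag{7}$$

Let $\varphi_0,\dots,\varphi_{2N}$ be the orthonormal trigonometric functions on $[-\pi,\pi]$ of frequency at most $N$, and let $D_N(u,v)=\sum_k\varphi_k(u)\varphi_k(v)$. For a trial value $\theta$, define the coefficients

$$\hat a_k(\theta)=\sum_{t=1}^n\left[\varphi_k(U_t)\psi_t(Y_t-\theta)-\varphi_k(U_{t+1})\psi_t(Y_t)\right] \tag{8}$$

and the series

$$S_n(\theta,u)=\sum_{k=0}^{2N}\hat a_k(\theta)\varphi_k(u)=\sum_{t=1}^n\left[D_N(u,U_t)\psi_t(Y_t-\theta)-D_N(u,U_{t+1})\psi_t(Y_t)\right]. \tag{9}$$

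The estimate $\hat m_n(u)$ is the zero of $\theta\mapsto S_n(\theta,u)$ nearest to the origin, the positive one in case of a tie. If there is no zero, or if $V_n<1$, we put $\hat m_n(u)=0$.

With $\psi_t(y)=y$, the estimate would be a quotient of two orthogonal series. The second term in (8) pairs each output with the next input, which is independent of it. This term centres the equation without any knowledge of $\mu$.

## 4. Convergence of the trigonometric series algorithm

Up to inequality (15), the only property of the kernel that we use is the boundedness of $D_N(u,\cdot)$. This part of the argument will serve again in § 5.

For $n\ge2$ let

$$G_n(a)=\sum_{t=1}^n\psi_t(\xi_t+a),\qquad H_n(a)=\frac{G_n(a)-G_n(0)}{G_n'(0)}. \tag{10}$$

The function $G_n$ is a finite positive combination of shifted arctangents, so Lemma A.2 applies to $H_n$. Since $G_n$ is bounded, continuous and strictly increasing, there is a unique $c_n$ with

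$$G_n(c_n)=\int G_n(m(v))\,\mu(dv).$$

This random number does not depend on $u$. We shall show that $\hat m_n(u)$ is close to $m(u)-c_n$.

We begin with the slope of $G_n$. By (2),

$$\sum_{t=1}^n\psi_t'(Y_t)-\int G_n'(m)\,d\mu$$

is a martingale whose increments have conditional variances at most $w_t^2$. Let $L_j$ be the supremum of its modulus over stage $j$. (Suprema over empty sets are zero.) Lemma A.3 gives $E\sum_j(2^{-j}L_j)^2<\infty$, so $2^{-j}L_j\to0$ almost surely. In view of (6), there is an almost surely finite $j_0$ such that

$$\int G_n'(m)\,d\mu\ge\frac{V_n}{32}\qquad\text{whenever }V_n\ge2^{j_0}. \tag{11}$$

Suppose that $\int m^2d\mu<\infty$. By Lemma A.2, $G_n'(a)\le2(1+a^2)G_n'(0)$ and $|H_n(m)|\le4\pi(1+m^2)$. Hence (11) and the last part of that lemma give non-random $\gamma>0$ and $c^*<\infty$ such that

$$G_n'(0)\ge\gamma V_n\quad\text{and}\quad|c_n|\le c^* \tag{12}$$

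whenever $V_n\ge2^{j_0}$.

Next we separate the random part of $S_n$. Fix $u$ and non-random numbers $d_j>0$, and put

$$\kappa_j(v)=\frac{D_{N_j}(u,v)}{d_j},\qquad\bar\kappa_j=\int\kappa_j\,d\mu,\qquad h_{n\theta}(a)=H_n(a-\theta)-H_n(c_n).$$

By (2), for $n$ in stage $j$,

$$\frac{S_n(\theta,u)}{d_j}=G_n'(0)\int\kappa_j(v)h_{n\theta}(m(v))\,\mu(dv)+\mathcal A_n(\theta)-\mathcal B_n-\mathcal C_n, \tag{13}$$

where

$$\begin{aligned}
\mathcal A_n(\theta)&=\sum_{t=1}^n\Big(\kappa_j(U_t)\psi_t(Y_t-\theta)-E\{\kappa_j(U_t)\psi_t(Y_t-\theta)\mid\mathcal F_{t-1}\}\Big),\\
\mathcal B_n&=\sum_{t=1}^n\big(\kappa_j(U_{t+1})-\bar\kappa_j\big)\psi_t(Y_t),\\
\mathcal C_n&=\bar\kappa_j\sum_{t=1}^n\Big(\psi_t(Y_t)-E\{\psi_t(Y_t)\mid\mathcal F_{t-1}\}\Big).
\end{aligned}$$

For fixed $j$ and $\theta$, the sequences $\mathcal A_n(\theta)$, $\partial_\theta\mathcal A_n(\theta)$ and $\mathcal C_n$ are martingales with respect to $\mathcal F_n$, and $\mathcal B_n$ is one with respect to $\mathcal F_{n+1}$. In all four, the $t$th increment has conditional variance at most $4w_t^2\int\kappa_j^2d\mu$.

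For a positive integer $R$, let $M_j$ be the supremum of $|\mathcal A_n(\theta)-\mathcal B_n-\mathcal C_n|$ over $n$ in stage $j$ and $|\theta|\le R$. We have

$$\sup_{|\theta|\le R}|\mathcal A_n(\theta)|\le|\mathcal A_n(0)|+\int_{-R}^R|\partial_\theta\mathcal A_n(\theta)|\,d\theta.$$

Lemma A.3 and Minkowski's inequality therefore yield

$$EM_j^2\le CR^2\,2^j\int\kappa_j^2\,d\mu. \tag{14}$$

With the supremum taken over the same $n$ and $\theta$, define the bias

$$b_j=\sup\left|\int\kappa_j(v)h_{n\theta}(m(v))\,\mu(dv)-h_{n\theta}(m(u))\right|,$$

and put

$$\delta_j=2(1+4R^2)\left(b_j+\gamma^{-1}2^{-j}M_j\right).$$

Suppose that $n$ is in stage $j$, that (12) holds, that $R\ge|m(u)|+c^*+1$, and that $\delta_j<1$. We claim that

$$|\hat m_n(u)+c_n-m(u)|\le\delta_j. \tag{15}$$

Indeed, the function $\theta\mapsto h_{n\theta}(m(u))$ vanishes at $\theta_n=m(u)-c_n$, and $|\theta_n|\le R-1$. By Lemma A.2, its derivative on $[-R,R]$ is at most $-\eta$, where $\eta=1/(2(1+4R^2))$. By (13), it differs on this interval from the continuous function $S_n(\theta,u)/(d_jG_n'(0))$ by at most $\eta\delta_j<\eta$. So $S_n(\cdot,u)$ changes sign on $[\theta_n-1,\theta_n+1]$, and its zero nearest to the origin lies in $[-R,R]$. Every zero in $[-R,R]$ is within $\delta_j$ of $\theta_n$, which proves (15).

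We now specialize to the trigonometric kernel. Let $\mu$ have a density $f\in L_p[-\pi,\pi]$, $1<p<\infty$, and let $|m|\le B$. Fix $R\ge B+c^*+1$, and take $d_j=f(u)$ at a point where $f(u)>0$.

The integral $\int D_N^2(u,v)f(v)\,dv$ equals $(2N+1)/2\pi$ times the Fejér mean of $f$ of order $2N$ at $u$. By Theorem A.1, for almost every such $u$,

$$\int\kappa_j^2\,d\mu=O(N_j). \tag{16}$$

From (7), (14) and (16) we get $E\sum_j(2^{-j}M_j)^2<\infty$. Thus $2^{-j}M_j\to0$ almost surely.

The bias needs more care, because $h_{n\theta}$ is random and changes with $n$. Let $q\ge0$ be an integer. We have $|c_n|\le B$, so by Lemma A.2 the function $h_{n\theta}$ and its first $q+2$ derivatives are bounded on $[-B-1,B+1]$ by a constant depending only on $B$, $R$ and $q$. Multiply $h_{n\theta}$ by a fixed smooth function that equals one on $[-B,B]$ and has support inside $(-B-1,B+1)$. Expanding the product in a Fourier series, with $\omega=\pi/(B+1)$, we obtain

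$$h_{n\theta}(a)=\sum_{l=-\infty}^\infty\beta_l e^{\mathrm il\omega a}\quad(|a|\le B),\qquad|\beta_l|\le C(1+|l|)^{-q-2}.$$

Here $C$ is non-random and does not depend on $n$ or $\theta$. Let $g_l=fe^{\mathrm il\omega m}$, and let $P_Ng$ denote the $N$th partial sum of the Fourier series of $g$. Then

$$f(u)\,b_j\le C\sum_l(1+|l|)^{-q-2}\,|P_{N_j}g_l(u)-g_l(u)|. \tag{17}$$

Take $q=0$. Since $|g_l|=f\in L_p$, each term tends to zero almost everywhere by Theorem A.1. The $l$th term is dominated by $(1+|l|)^{-2}(P^*g_l+f)$, where $P^*g=\sup_N|P_Ng|$. By the same theorem, the sum of these majorants belongs to $L_p$ and so is finite almost everywhere. Hence $b_j\to0$ for almost every $u$ with $f(u)>0$. Together with (15), this proves our first result.

**Theorem 1**

*Assume (2) and (7). Let $\mu$ have a density $f\in L_p$, $p>1$, vanishing outside $[-\pi,\pi]$, and let $m$ be bounded. Then, for almost every $u$ with $f(u)>0$,*

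$$\hat m_n(u)+c_n\to m(u)\quad\text{almost surely on }\Omega_\infty.$$

*Consequently, for any two such points $u$ and $v$,*

$$\hat m_n(u)-\hat m_n(v)\to m(u)-m(v)\quad\text{almost surely on }\Omega_\infty.$$

Under the hypotheses of Greblicki (1989), $\Omega_\infty$ has probability one (see § 6), $f$ is even and $m$ is odd. The odd estimate $[\hat m_n(u)-\hat m_n(-u)]/2$ then converges almost surely to $m(u)$ itself.

We turn to the rate. For an integer $q\ge1$, let $\mathcal W^q$ be the class of $2\pi$-periodic functions with an absolutely continuous derivative of order $q-1$ and a square integrable derivative of order $q$. Suppose that $f$ and $m$ extend from $[-\pi,\pi]$ to members of $\mathcal W^q$.

Their derivatives of order below $q$ are bounded, and each term of $g_l^{(q)}$ contains at most one derivative of order $q$. Hence $\|g_l^{(q)}\|_2\le C(1+|l|)^q$. Let $\tilde g_l$ be obtained from $g_l$ by multiplying the terms of frequency $k$ by $|k|^q$, so that $\|\tilde g_l\|_2=\|g_l^{(q)}\|_2$. Summation by parts gives

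$$|g_l-P_Ng_l|=\Big|\sum_{k>N}k^{-q}(P_k\tilde g_l-P_{k-1}\tilde g_l)\Big|\le2N^{-q}P^*\tilde g_l.$$

By Theorem A.1, the function $\sum_l(1+|l|)^{-q-2}P^*\tilde g_l$ belongs to $L_2$. So (17) gives $b_j=O(N_j^{-q})$, with a non-random constant, for almost every $u$ with $f(u)>0$.

Choose $N_j=\lceil2^{j/(2q+1)}\rceil$. Using (14) and (16), we find

$$E\sup_{j\ge i}\delta_j^2\le C\sum_{j\ge i}\left(N_j^{-2q}+N_j2^{-j}\right)\le C\,2^{-2iq/(2q+1)}.$$

With probability tending to one as $i\to\infty$, we have $j_0\le i$ and $\sup_{j\ge i}\delta_j<1$, and then (15) holds in all stages $j\ge i$. Finally, for large $z$, (6) shows that $I_n\ge z$ implies $V_n\ge z/2$. We have proved the following.

**Theorem 2**

*Assume (2). Let $\mu$ have a density $f$ on $[-\pi,\pi]$, let $f,m\in\mathcal W^q$, and take $N_j=\lceil2^{j/(2q+1)}\rceil$. Then, for almost every $u$ with $f(u)>0$, as $z\to\infty$,*

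$$\sup_{n:\,I_n\ge z}|\hat m_n(u)+c_n-m(u)|=O\left(z^{-q/(2q+1)}\right)\quad\text{in probability}.$$

For a strictly stationary output, $I_n$ is almost surely of order $n$, as shown in § 5. The rate is then the classical $n^{-q/(2q+1)}$ of Stone (1982). It is faster than $n^{-(2q-1)/4q}$, and it is reached here without any moment or mixing condition.

## 5. The Haar series algorithm

To remove the restrictions on the input, we use the Haar system on the real line. It consists of the indicators of the intervals $[x,x+1)$, $x$ an integer, and of the Haar wavelets on these intervals. Let every $N_j$ be a power of two. The functions up to resolution $1/N$ have the kernel

$$D_N(u,v)=N\,\mathbf 1\{\lfloor Nu\rfloor=\lfloor Nv\rfloor\},$$

and we define $\hat m_n$ from the last expression in (9) with this kernel.

Let $\mu$ be arbitrary, and let $A_j$ be the dyadic interval of length $1/N_j$ containing $u$. We need a dyadic form of an observation of Devroye (1981). Consider the points of $[x,x+1)$ that lie in some dyadic subinterval $A$ with $\mu(A)\le\varepsilon|A|$. They are covered by the maximal intervals of this kind, which are disjoint, so their $\mu$-measure is at most $\varepsilon$. Therefore $\inf_jN_j\mu(A_j)>0$ for $\mu$-almost every $u$.

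At such a point take $d_j=N_j\mu(A_j)$, so that $\kappa_j=\mathbf 1_{A_j}/\mu(A_j)$ and (16) holds. As before, $2^{-j}M_j\to0$ almost surely, simultaneously for all integers $R$.

To treat the bias, put $y(v)=|m(v)-m(u)|$. Since $\kappa_j\ge0$ and $\bar\kappa_j=1$,

$$b_j\le\sup_{n,\theta}\int\kappa_j(v)\,|H_n(m(v)-\theta)-H_n(m(u)-\theta)|\,\mu(dv). \tag{18}$$

By the martingale convergence theorem, $\int\kappa_jg\,d\mu\to g(u)$ for $\mu$-almost every $u$ whenever $g\in L_1(\mu)$. Applying this to $g$ and $g^2$, we get, for each $g\in L_2(\mu)$,

$$\int\kappa_j(v)\,(g(v)-g(u))^2\,\mu(dv)\to0\quad\text{for }\mu\text{-almost every }u. \tag{19}$$

Suppose first that $m\in L_2(\mu)$, so that (12) is available. Use the bound of Lemma A.2 on $H_n'$ where $y\le1$, and the bound on $H_n$ where $y>1$. Then (18) gives $b_j\le C\int\kappa_j(y+y^2)\,d\mu$, with $C$ depending on $m(u)$ and $R$. This tends to zero by (19) with $g=m$, and (15) gives convergence on $\Omega_\infty$.

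Now let $m$ be any Borel function, and consider an outcome for which $\liminf I_n/n>0$. By (6), there is a finite $\Lambda$ such that, for large $n$,

$$\sum_{t\le n}w_t\le\sqrt{nV_n}\le\Lambda V_n.$$

Thus $G_n'\le\Lambda V_n$ everywhere. Choose $a$ with $\Lambda\mu(|m|>a)\le1/64$. For large $n$, (11) and Lemma A.2 give

$$\frac{V_n}{32}\le2(1+a^2)\,G_n'(0)+\frac{V_n}{64}.$$

Hence $G_n'(0)\ge\gamma V_n$ with $\gamma=1/(128(1+a^2))$, and so $|H_n|\le\pi\Lambda/\gamma$. The last part of Lemma A.2 now bounds $c_n$. Therefore (12) holds for large $n$, with $\gamma$ and $c^*$ depending on the outcome. This is enough, since (15) was proved outcome by outcome and $2^{-j}M_j\to0$ for every integer $R$.

As the $H_n$ are uniformly bounded, (18) gives $b_j\le C\int\kappa_j\min(1,y)\,d\mu$ for large $j$. By (19) with $g=\arctan m$, the function $y$ tends to zero in probability under the measures $\kappa_j\,d\mu$. So again $b_j\to0$.

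Finally, let $\{Y_t\}$ be strictly stationary. By the ergodic theorem, $K_n(x)/n$ converges almost surely to the conditional probability of $\{\lfloor Y_1\rfloor=x\}$ given the invariant $\sigma$-field. These limits sum to one, so $\liminf Q_n>0$ almost surely. We collect the conclusions.

**Theorem 3**

*Assume (2) and (7), with each $N_j$ a power of two. Let $\mu$ be any distribution on the real line and $m$ any Borel function. For $\mu$-almost every $u$, the Haar estimate satisfies $\hat m_n(u)+c_n\to m(u)$*

*(a) almost surely on $\Omega_\infty$, provided that $\int m^2d\mu<\infty$;*

*(b) almost surely on $\{\liminf I_n/n>0\}$, with no condition on $m$.*

*The event in (b) has probability one whenever the output is strictly stationary.*

## 6. Examples and lower bounds

The condition $I_n\to\infty$ is easily checked by counting. If a fraction $\alpha_n$ of the first $n$ outputs lies in some interval of length $\ell_n$, then

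$$Q_n\ge\frac{\alpha_n}{\ell_n+2}. \tag{20}$$

Suppose, for instance, that the outputs are bounded in probability, as they are when their second moments are bounded. Choose $a$ with $\sup_tP\{|Y_t|>a\}\le\varepsilon$. By Markov's inequality and (20), for each $n$ we have $Q_n\ge1/(4a+4)$ with probability at least $1-2\varepsilon$. With at least the same probability this happens for infinitely many $n$. Hence $P(\Omega_\infty)=1$.

In the rest of this section the system is (1), with $m$ bounded and $\|\lambda\|=\sum|\lambda_i|<\infty$. The noise-free output is then bounded by $B_0=\|\lambda\|\sup|m|$. By (20), $I_n\to\infty$ for every noise sequence with $|Z_n|=O(\sqrt{n\log n})$. The same is true if, for all large $n$, at least $\sqrt{n/\log n}$ of $Z_1,\dots,Z_n$ lie in a fixed bounded interval, whatever the other values are.

Estimates linear in the outputs, such as the classical kernel and series estimates, already fail for i.i.d. standard Cauchy noise. If the weights $a_{nt}$ depend on the inputs only, then $\sum_ta_{nt}Y_t$ is conditionally Cauchy with scale $\sum_t|a_{nt}|$. It can converge in probability to a constant only if this scale tends to zero in probability, and the constant is then zero.

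For the lower bounds, let

$$Z_t=\sigma_t\varepsilon_t,\qquad0<\sigma_1\le\sigma_2\le\cdots,\qquad J_n=\sum_{t=1}^n\sigma_t^{-2}, \tag{21}$$

where the $\varepsilon_t$ are i.i.d. standard normal and independent of the input. An *estimate* of $m(u)-m(v)$ will mean any jointly measurable function $T_n(u,v)$ of $(u,v)$, of the entire input sequence and of $Y_1,\dots,Y_n$. It may use knowledge of $\mu$, $\{\lambda_i\}$ and $\{\sigma_t\}$.

Almost surely, for large $n$, at least half of $\varepsilon_1,\dots,\varepsilon_n$ lie in $[-1,1]$. By (20),

$$Q_n\ge\frac1{4(\sigma_n+B_0+1)}\quad\text{for all large }n. \tag{22}$$

Given the inputs, the outputs are independent and normal. The Kullback–Leibler divergence between the laws of the data under two bounded characteristics $m$ and $m_1$ is therefore

$$\frac12\sum_{t=1}^n\sigma_t^{-2}\,E\Big(\sum_i\lambda_i(m-m_1)(U_{t-i})\Big)^2\le\frac12\|\lambda\|^2J_n\int(m-m_1)^2d\mu. \tag{23}$$

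If $J_n$ is bounded, so is this divergence, and no sequence of tests between $m$ and $m_1$ has both error probabilities tending to zero. Now let $\{\alpha_n\}$ be positive, non-increasing and square summable, and take $\sigma_n=1/(8\alpha_n)$. Then $J_n$ is bounded, while (22) gives $Q_n\ge\alpha_n$ for large $n$. This proves the next theorem.

**Theorem 4**

*Let $\{\alpha_n\}$ be positive and non-increasing with $\sum\alpha_n^2<\infty$. For any input distribution and any summable impulse response, there is a noise of the form (21) with the following properties.*

*(a) For every bounded $m$, almost surely $Q_n\ge\alpha_n$ for all large $n$.*

*(b) If two bounded characteristics have different values of $m(u)-m(v)$, no estimate of this difference is consistent in probability under both.*

For the noise (21) and bounded characteristics we thus have an exact alternative. If $J_n$ is bounded, no method is consistent. If $J_n\to\infty$, then (22) shows that almost surely $I_n\ge J_n/C$ for large $n$. In that case Theorem 3 gives convergence, and in the smooth case Theorem 2 gives the rate $J_n^{-q/(2q+1)}$.

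We show that this exponent cannot be raised, using the random construction familiar from individual lower bounds in regression (Györfi *et al.* 2002, Chap. 3). Let $\mu$ be uniform on $[-\pi,\pi]$, let $J_n\to\infty$, and let $r>q/(2q+1)$. Choose $s>q$ with $s/(2s+1)<r$. Take a smooth function $\phi$ with $0\le\phi\le1$, supported inside $(0,1)$ and equal to one on $[1/4,3/4]$. Put

$$m_\tau(u)=\sum_{l=1}^\infty\sum_{i=0}^{2^l-1}\tau_{li}\,2^{-ls}\,\phi\left(2^l\,\frac{u+\pi}{2\pi}-i\right),$$

where the $\tau_{li}$ are independent and equal 0 or 1 with equal probabilities. Since $s>q$, every $m_\tau$ belongs to $\mathcal W^q$.

Given $n$, let $l$ be the least positive integer with $\|\lambda\|^2J_n2^{-l(2s+1)}\le1$. Then $J_n^r2^{-ls}\to\infty$. By (23) and Pinsker's inequality, changing a single $\tau_{li}$ moves the law of the data by at most $1/2$ in total variation.

Divide $[-\pi,\pi]$ into $2^l$ equal cells. If $u$ lies in the middle half of the $i$th cell and $v$ lies outside that cell, changing $\tau_{li}$ alters $m_\tau(u)-m_\tau(v)$ by $2^{-ls}$. The two probabilities of an error of at least $2^{-ls-1}$ then sum to at least $1/2$. The pairs $(u,v)$ of this kind, over all $i$, have $\mu\times\mu$-measure at least $1/4$. Hence, for any estimate,

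$$E_\tau\iint P_\tau\left\{|T_n(u,v)-m_\tau(u)+m_\tau(v)|\ge2^{-ls-1}\right\}\mu(du)\,\mu(dv)\ge\frac1{16}.$$

If the error were $O(J_n^{-r})$ in probability for every $\tau$ and almost every $(u,v)$, the left side would tend to zero by dominated convergence. This contradiction gives our last theorem.

**Theorem 5**

*Let the input be uniform on $[-\pi,\pi]$, the impulse response summable, and the noise of the form (21) with $J_n\to\infty$. For every $r>q/(2q+1)$ and every sequence of estimates $T_n$, there is an $m\in\mathcal W^q$ such that*

$$J_n^r\,\big(T_n(u,v)-m(u)+m(v)\big)$$

*is not bounded in probability, for all $(u,v)$ in a set of positive measure.*

## 7. Final remarks

Theorems 1–3 do not use the linearity of the dynamic subsystem. They hold for any system satisfying (2), that is, whenever the newest input enters the output additively.

Property (2) is preserved if any function of the earlier data is subtracted from $Y_t$. The algorithms can therefore be run on prediction errors, with $Q_n$ computed from those errors. For bounded $m$, a stable filter and $Z_t=t$, the sum $I_n$ stays bounded for the outputs but is of order $n$ for $Y_t-Y_{t-1}$. Thus divergence of $\sum Q_n^2$ is not necessary for each individual noise. It is sharp as a condition on concentration, in the sense of Theorem 4.

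The generality has a price. The coefficients (8) are functions of $\theta$, so the algorithms lose the small memory requirement of the linear series estimate. The choice of $N_j$ in Theorem 2 uses $q$, although it uses nothing about the noise. We do not know how far square integrability can be weakened in Theorem 3(a).

## Appendix

**Theorem A.1**

*If $g\in L_p[-\pi,\pi]$, $1<p<\infty$, then $\|P^*g\|_p\le C_p\|g\|_p$ and $P_Ng\to g$ almost everywhere. If $g\in L_1[-\pi,\pi]$, its Fejér means converge to $g$ almost everywhere.*

The first statement is due to Carleson (1966) and Hunt (1968). The second is Lebesgue's theorem (Zygmund 1959, Chap. III).

**Lemma A.1**

*For every real sequence $\{Y_t\}$, the relations (6) hold with an absolute constant $C$.*

*Proof.* Put $x_t=\lfloor Y_t\rfloor$, $\Phi_t=\log_2W_t$ and $\Delta_t=\Phi_t-\Phi_{t-1}$. We have $W_0=1$ and

$$1\le W_t-W_{t-1}=2^{K_{t-1}(x_t)}\le W_{t-1}.$$

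Hence $W_{t-1}\ge t$ and $0\le\Delta_t\le1$. Moreover $2^{tQ_t}\le W_t\le t\,2^{tQ_t}$. It follows that $|w_t-Q_t|\le(1+\log_2t)/t$. This bound is square summable, and the triangle inequality in $\ell_2$ gives the first relation.

For the second, note that

$$\Delta_t=\log_2\left(1+\rho_t(x_t)+\frac1{W_{t-1}}\right)\le2\left(\rho_t(x_t)+\frac1t\right).$$

Since $0\le Y_t-x_t<1$,

$$\psi_t'(Y_t)\ge\frac{w_t\rho_t(x_t)}2\ge\frac{w_t\Delta_t}4-\frac{w_t}{2t}. \tag{A.1}$$

As $w_1=0$, the Cauchy–Schwarz inequality gives $\sum_{t\le n}w_t/t\le\sqrt{V_n}$.

Let $\Psi_t=\Phi_t^2-\Phi_t$. Then $\Psi_0=0$, and $\Psi_t\ge0$ because $\Phi_t\ge1$ for $t\ge1$. From $\Delta_t^2\le\Delta_t$ we get $2\Phi_{t-1}\Delta_t\ge\Psi_t-\Psi_{t-1}$. Summation by parts yields

$$2\sum_{t=1}^nw_t\Delta_t\ge\frac{\Psi_n}n+\sum_{t=2}^n\frac{\Psi_{t-1}}{t(t-1)}\ge\sum_{t=2}^n\left(w_t^2-\frac{w_t}t\right)\ge V_n-\sqrt{V_n}.$$

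With (A.1), this gives $\sum_{t\le n}\psi_t'(Y_t)\ge(V_n-5\sqrt{V_n})/8$, which is at least $V_n/16$ for $V_n\ge100$. ∎

**Lemma A.2**

*Let $G$ be a non-zero finite combination, with non-negative coefficients, of functions $a\mapsto\arctan(y+a)$, and let $H=(G-G(0))/G'(0)$. Then, for all $a$ and all $k\ge1$,*

$$\frac1{2(1+a^2)}\le H'(a)\le2(1+a^2),\qquad|H(a)|\le4\pi(1+a^2),\qquad|H^{(k)}(a)|\le(k-1)!\,H'(a).$$

*If $|H(m)|\le F$ for some $F\in L_1(\mu)$, the solution of $H(c)=\int H(m)\,d\mu$ satisfies $|c|\le c^*$, where $c^*$ depends only on $\mu$, $m$ and $F$.*

*Proof.* The function $H$ is a convex combination of the functions $(1+y^2)[\arctan(y+a)-\arctan y]$, so it suffices to prove the three bounds for these.

The first follows from $1+y^2\le2(1+a^2)(1+(y+a)^2)$ and the same inequality with $y$ and $y+a$ interchanged.

For the second, if $|y|\ge2|a|$, the mean value theorem gives $|\arctan(y+a)-\arctan y|\le4|a|/(1+y^2)$. If $|y|<2|a|$, the difference is at most $\pi\le\pi(1+4a^2)/(1+y^2)$.

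The third follows from $\arctan^{(k)}y=(-1)^{k-1}(k-1)!\,\mathrm{Im}\,(y-\mathrm i)^{-k}$.

For the last assertion, choose $a>0$ with $\mu(|m|\le a)\ge1/2$, and put $\eta=1/(2+2(a+1)^2)$. Then $H(a+1)-H(a)\ge\eta$. Choose $c^*\ge a+1$ with $\int_{|m|>c^*}F\,d\mu<\eta/2$. As $H$ is increasing and $H(c^*)\ge0$,

$$H(c^*)-\int H(m)\,d\mu\ge\frac\eta2-\int_{m>c^*}F\,d\mu>0.$$

So $c<c^*$, and the symmetric argument gives $c>-c^*$. ∎

**Lemma A.3**

*Let $\{X_t\}$ be martingale differences with respect to a filtration $\{\mathcal G_t\}$. Suppose that $w_t$ is $\mathcal G_{t-1}$-measurable and that $E\{X_t^2\mid\mathcal G_{t-1}\}\le bw_t^2$ for a constant $b$. Then*

$$E\sup_{n:\,V_n<2^{j+1}}\Big(\sum_{t=1}^nX_t\Big)^2\le2^{j+3}b.$$

*Proof.* The sums $\sum_{t\le n}X_t\mathbf 1\{V_t<2^{j+1}\}$ form a martingale with second moments at most $2^{j+1}b$. It coincides with $\sum_{t\le n}X_t$ as long as $V_n<2^{j+1}$. Doob's maximal inequality completes the proof. ∎
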